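# Limits of Extended Duality for Semi-Definite and Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Yang and Teo proved uniform duality for semi-definite and semi-infinite programs under a closedness condition and a Slater condition. In semi-definite programming, Ramana's extended dual makes the Slater condition unnecessary. We determine how far this remedy carries over. An extended dual may here couple finitely many copies of the Lagrange multipliers and of the homogenized constraints by a linear matrix inequality, which depends arbitrarily on the constraint data and affinely on the cost matrix. For consistent systems indexed by an $m$-dimensional cube, an extended dual that attains every finite primal value is guaranteed for polynomial data exactly when $m\le 2$, and for analytic data exactly when $m=1$. For $C^\infty$ data it may fail to exist even when $m=1$. The polynomial counterexample is explicit, and its Slater condition fails at a single inequality. It has a two-parameter family of costs with primal value $1$, and every extended dual has value at most $0$ at almost all of them.

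**Keywords:** Extended dual, semi-definite program, semi-infinite program, spectrahedral shadow.

## 1 Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, with inner product $A\bullet X=\operatorname{tr}AX$. The semi-definite and semi-infinite program (SDSIP) is

$$v(C)=\inf\{C\bullet X\mid A(t)\bullet X\ge b(t)\ (t\in B),\ X\succeq0\},\tag{1}$$

where $B\subset R^m$ is compact. Its constraints are assumed to be consistent throughout. Li, Yang and Teo [10] take $m=1$ and impose no regularity on $A$ and $b$. Their setting includes ours after reindexing, and $m$ becomes significant only for regular data.

**Example 1.1** Let $n=2$, with the single constraint $-X_{11}\ge0$ and the cost $2X_{12}$. The primal value is $0$, but the Lagrangian dual is inconsistent. Ramana's dual [15] attains the value $0$ by using further multipliers and matrix inequalities.

**Example 1.2** Let $D=[-1,1]^2$ and $z(r)=(1,r,r^2,r^3)^T$. For $x=(x_1,x_2)$, put

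$$P(x)=\operatorname{diag}\big(0,\ z(x_1)z(x_1)^T,\ z(x_2)z(x_2)^T,\ z(x_1+x_2)z(x_1+x_2)^T\big)\in S^{13}.\tag{2}$$

The system $P(x)\bullet X\ge1$ $(x\in D)$ has compact data and a Slater point. By [10, Corollary 5.1], its Lagrangian dual attains every finite value $v(C)$.

This last property is called uniform duality. It was studied for semi-infinite linear programs by Duffin, Jeroslow and Karlovitz [3]. Theorem 5.1 of [10] establishes it for (1) when the constraints can be positively rescaled to a compact set and some $X_0\succeq0$ satisfies all of them strictly. Exact criteria were later found for semi-definite programs by Pataki [14], and for copositive programs by Kostyukova, Tchemisova and Dudina [8].

When uniform duality fails, one may enlarge the dual. Ramana's construction [15, 16] does so for every semi-definite program. It has been extended to nice cones by Pataki [13] and to copositive programs by Kostyukova and Tchemisova [7]. Hu [6] recently gave an exact dual of second-order cone programs that uses only second-order cones. Liu and Pataki [11] treat all closed convex cones, at the price of introducing new facial reduction cones. It is therefore natural to ask whether the Slater condition in [10] can be removed by a dual built from the given constraints, their multipliers and linear matrix inequalities.

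The closest negative result known to us is Scheiderer's theorem [19] that many convex semialgebraic sets have no semi-definite representation. It excludes duals that are ordinary semi-definite programs. It does not answer our question, because the multipliers of (1) already range over a cone that may have no such representation. We know of no earlier impossibility result for duals that may use this cone.

We answer the question for $B=[0,1]^m$ and the extended duals of Definition 2.1. The table shows whether every consistent system, of every order $n$, has an exact extended dual.

| Data | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| polynomial | yes | yes | no |
| real analytic | yes | no | no |
| $C^\infty$ | no | no | no |

All the counterexamples have compact data, so only the Slater hypothesis of [10, Theorem 5.1] is missing. The main one combines Examples 1.1 and 1.2 so that the inequalities $P(x)\bullet X\ge1$ appear only in a limit. We show that its multiplier cone and the dual of that cone are countable unions of semi-definite representable sets, and that no such union of valid inequalities can recover the limit.

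Section 2 defines extended duals, and Section 3 proves the positive entries of the table. Sections 4, 5 and 6 construct the polynomial, smooth and analytic counterexamples.

## 2 Extended Duality for (SDSIP)

Let $K$ be the positive semidefinite cone and $\tilde K=K\times R_+$. We give $S^n\times R$ the product inner product, also written $\bullet$. Let $\Lambda_B$ be the set of nonnegative functions on $B$ with finite support. Put $\tilde A(t)=(A(t),-b(t))$, $\tilde W=\{\tilde A(t)\mid t\in B\}$ and

$$N=\operatorname{cone}(\tilde W)=\Big\{\sum_{t\in B}y(t)\tilde A(t)\ \Big|\ y\in\Lambda_B\Big\}.$$

The dual cone of $N$ is

$$N^*=\{(X,\xi)\mid A(t)\bullet X\ge\xi b(t),\ t\in B\}.$$

In this notation, the Lagrangian dual is $\sup\{d\mid(C,-d)\in N+\tilde K\}$.

**Definition 2.1** *Let $\mathcal L$ be an affine map with symmetric matrix values. Consider, for each $C$, the program*

$$\begin{aligned}\sup\quad&d\\ \text{s.t.}\quad&\mathcal L(C,d,u,Y_1,\dots,Y_k,\tilde X_1,\dots,\tilde X_k)\succeq0,\\&u\in R^l,\quad Y_i\in N,\quad\tilde X_i\in N^*\quad(1\le i\le k).\end{aligned}\tag{3}$$

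*Let $\mathcal E$ be the set of pairs $(C,d)$ for which the constraints can be satisfied. We call (3) an extended dual if $d\le v(C)$ on $\mathcal E$. It is exact if, in addition, $(C,v(C))\in\mathcal E$ whenever $v(C)$ is finite.*

**Remark 2.1** The numbers $k,l$ and the map $\mathcal L$ may depend on $A$ and $b$ in any way. The Lagrangian dual is an extended dual, and its exactness is uniform duality. For finite $B$, Ramana's dual is an exact extended dual.

Two restrictions are made: $C$ enters affinely, and a multiplier $y$ enters through $\sum y(t)\tilde A(t)$. Without the first, one could simply impose $d\le v(C)$. Without the second, one could use an uncountable $B$ to index all valid inequalities. Duals over further cones, such as those of [11], are not covered.

A *shadow* is an affine image of the solution set of a linear matrix inequality. We use basic semialgebraic geometry [2] and the following published facts.

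- **(F1)** Finite intersections, products, sums, affine images and preimages, closures, conic hulls and dual cones of shadows are shadows. The sums of squares of bounded degree form a shadow. So do the univariate polynomials of bounded degree that are nonnegative on a given interval. See [12].
- **(F2)** The convex hull of a compact semialgebraic set of dimension at most one is a shadow [18].
- **(F3)** Every polynomial nonnegative on $D=[-1,1]^2$ is a finite sum of squares multiplied by products of $1\pm x_1$ and $1\pm x_2$, the empty product included [17, Section 3].

By (F3), the polynomials of bounded degree that are nonnegative on $D$ form a countable union of shadows, one for each bound on the degrees of the squares.

**Lemma 2.1** *If $N$ and $N^*$ are countable unions of shadows, then so is $\mathcal E$.*

**Proof.** Confine each $Y_i$ and each $\tilde X_i$ in (3) to one member of the corresponding union. There are countably many choices, and each gives a shadow by (F1). $\square$

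## 3 Systems with Exact Extended Duals

We first recall a standard form of Farkas' lemma.

**Lemma 3.1** *The set $T=\{(C,-d)\mid d\le v(C)\}$ equals $\operatorname{cl}(N+\tilde K)$.*

**Proof.** The dual cone of $N+\tilde K$ is $N^*\cap\tilde K$. Its elements $(X,\xi)$ with $\xi>0$ are the positive multiples of the pairs $(X',1)$ with $X'$ feasible. By consistency, they are dense in $N^*\cap\tilde K$. Hence $(N+\tilde K)^{**}=T$. $\square$

**Theorem 3.1** *Suppose that (1) is consistent and that one of the following holds:*

*(a) $\tilde W$ is semialgebraic of dimension at most two;*

*(b) $B$ is a compact interval and $\tilde A$ is real analytic near $B$.*

*Then $T=N+Q$ for a shadow $Q$. Consequently, $\sup\{d\mid(C,-d)\in N+Q\}$ is an exact extended dual.*

**Proof.** Let $L=T\cap(-T)$, and let $\pi$ be the orthogonal projection onto $L^\perp$. The cone $\pi(T)=T\cap L^\perp$ is closed and pointed. Put

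$$\Gamma=\{\pi w/\|\pi w\|\mid w\in\tilde W,\ \pi w\ne0\},\qquad\Delta=\operatorname{cl}(\operatorname{cl}\Gamma\setminus\Gamma).$$

In case (a), $\Gamma$ is semialgebraic of dimension at most two, so $\dim\Delta\le1$. In case (b), $\pi\tilde A$ either vanishes identically or has finitely many zeros, at each of which its direction has one-sided limits. Thus $\Delta$ is finite. In both cases,

$$Q=\operatorname{cl}(L+\operatorname{cone}\Delta+\tilde K)$$

is a shadow by (F1) and (F2), and $L\subset Q\subset T$.

The cone $\pi(Q)=Q\cap L^\perp$ is closed. So is $\operatorname{cone}(\operatorname{cl}\Gamma)$, since $\operatorname{cl}\Gamma$ is a compact set of unit vectors in a pointed cone. Both lie in $\pi(T)$, so their sum is closed. Therefore

$$N+Q=L+\operatorname{cone}(\operatorname{cl}\Gamma)+\pi(Q)$$

is closed. It lies between $N+\tilde K$ and $T$, and Lemma 3.1 completes the proof. $\square$

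**Remark 3.1** The theorem gives no bound on the size of the dual. Adding limits of normalized constraints is a classical device in semi-infinite programming, related to the immobile indices used in [7, 8].

## 4 Polynomial System

Let $P$ be given by (2), let $\bar P$ be its mean over $D$, and let $E_{ii}$ denote a diagonal matrix unit. Put

$$h(x)=2+x_1^2x_2+x_1^8+x_2^8,$$

so that $h\ge1$ on $D$. For $(s,x)\in B=[0,1]\times D$, define

$$\begin{aligned}A(s,x)&=-(1-s)^2E_{11}+s(1-s)P(x)+s^2h(x)^2\bar P,\\ b(s,x)&=s(1-s)+s^2h(x)^2.\end{aligned}\tag{4}$$

To $\tilde X=(X,\xi)$ we associate the number $c=-X_{11}$, the polynomial $f(x)=P(x)\bullet X-\xi$, and the mean $\lambda$ of $f$ over $D$. These depend linearly on $\tilde X$, and

$$\tilde A(s,x)\bullet\tilde X=(1-s)^2c+s(1-s)f(x)+s^2h(x)^2\lambda.\tag{5}$$

**Lemma 4.1** *For system (4), the following hold.*

*(i) $\tilde X\in N^*$ if and only if $c\ge0$, $\lambda\ge0$ and $f+2\sqrt{c\lambda}\,h\ge0$ on $D$.*

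*(ii) The matrix $X_0=2E_{22}$ is feasible and satisfies every constraint with $s>0$ strictly. The cone $N$ is closed.*

*(iii) The feasible set is*

$$\mathcal F=\{X\succeq0\mid X_{11}=0,\ P(x)\bullet X\ge1\ (x\in D)\},$$

*and $v(P(x))=1$ for every $x\in D$.*

**Proof.** A form $\alpha p^2+\beta pq+\gamma q^2$ is nonnegative for $p,q\ge0$ exactly when $\alpha,\gamma\ge0$ and $\beta\ge-2\sqrt{\alpha\gamma}$. Applying this to (5) gives (i).

The pair $(X_0,1)$ has $c=0$ and $f=\lambda=1$, which proves the first part of (ii). The pair $(X_0-E_{11},1)$ makes (5) positive on all of $B$. Thus the compact set $\tilde W$ lies in an open half-space bounded by a hyperplane through the origin, and $N$ is closed.

If $X\succeq0$ and $c\ge0$, then $c=0$. The description of $\mathcal F$ now follows from (i). Finally, $E_{22}\in\mathcal F$ and $P(x)\bullet E_{22}=1$. $\square$

Since $P(x)\succeq0$, the multiplier $y=0$ gives the trivial bound $v(P(x))\ge0$. The next two lemmas show that a shadow can rarely improve on it. The first uses a Cayley–Bacharach functional of the kind introduced by Blekherman [1].

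**Lemma 4.2** *There are univariate cubics $q_1,q_2,q_3$ such that*

$$g(x)=q_1(x_1)^2+q_2(x_2)^2+q_3(x_1+x_2)^2$$

*is at least $1$ on $R^2$, while $g-\delta$ is not a sum of squares of polynomials for any $\delta>0$.*

**Proof.** Let $q(r)=(2r+3)(2r+1)(2r-1)$. Its values at $-2,-1,0,1,2$ are $-15,3,-3,15,105$. Put $\hat q(x)=q(x_1+x_2)$ and

$$g_0=(x_1^3-x_1)^2+(x_2^3-x_2)^2+\hat q^2.$$

This polynomial is coercive and has no real zero. Let $g=g_0/\min g_0$.

With $(w_{-1},w_0,w_1)=(1,-2,1)$, define

$$\ell(p)=-\sum_{i,j=-1}^1\frac{w_iw_j}{q(i+j)}\,p(i,j).$$

All nine weights are positive except the weight $-1/105$ at $(1,1)$. The weight at $(0,0)$ is $4/3$, so $\ell(1)>0$.

A monomial of degree at most three has degree at most one in some variable. Hence $\ell(\hat qp)=0$ whenever $\deg p\le3$. In particular, $\ell(g)=0$. For such $p$, choose $\alpha$ so that $p-\alpha\hat q$ vanishes at $(1,1)$. Then

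$$\ell(p^2)=\ell\big((p-\alpha\hat q)^2\big)\ge0.$$

Thus $\ell$ is nonnegative on sums of squares of degree at most six, whereas $\ell(g-\delta)<0$. $\square$

The next proof adapts Scheiderer's obstruction [19], including the matrix square root argument that he credits to Hanselka. Fawzi [4] also uses a smooth semialgebraic selection for this purpose.

**Lemma 4.3** *Let $S\subset S^{13}\times R$ be a shadow such that $C\bullet X\ge d$ for all $(C,d)\in S$ and $X\in\mathcal F$. Then the semialgebraic set*

$$\Omega=\{x\in D\mid(P(x),d)\in S\text{ for some }d>0\}$$

*has empty interior.*

**Proof.** Suppose otherwise. Write $S$ as the projection of $\hat S=\{w=(C,d,u)\mid\mathcal M(w)\succeq0\}$, where the affine map $\mathcal M$ has a constant diagonal block equal to $1$. Restrict $w$ to the affine hull of $\hat S$, and compress $\mathcal M$ to its range at a relative interior point of $\hat S$. The inequality is then strictly feasible. By semi-definite duality, for each $X\in\mathcal F$ there is $Z\succeq0$ with

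$$C\bullet X-d=Z\bullet\mathcal M(w),\qquad w\in\hat S.\tag{6}$$

Choose a semialgebraic map $w(x)=(P(x),d(x),u(x))\in\hat S$ on $\Omega$ with $d(x)>0$. The maps $d(x)$ and $M(x)=\mathcal M(w(x))^{1/2}$ are semialgebraic, hence analytic on some open disc in $\Omega$. Let $a$ be its centre, and let $H$ be the finite-dimensional space of functions on the disc spanned by the entries of $M$. By (6), for every $X\in\mathcal F$,

$$P(x)\bullet X-d(x)=\|Z^{1/2}M(x)\|_F^2\tag{7}$$

is a sum of squares of elements of $H$.

Choose a basis $e_1,\dots,e_k$ of $H$ adapted to the filtration by order of vanishing at $a$. Then the lowest homogeneous Taylor terms $\hat e_j$ at $a$, of degrees $\nu_j$, are linearly independent. As $\varepsilon\downarrow0$, the vector

$$e^\varepsilon(x)=\big(\varepsilon^{-\nu_j}e_j(a+\varepsilon x)\big)_{j\le k}$$

converges to $\hat e(x)$ uniformly on $D$.

The polynomial $g((x-a)/\varepsilon)$ is at least $1$, and it is a sum of squares of cubics in $x_1$, in $x_2$ and in $x_1+x_2$. It therefore equals $P(x)\bullet X_\varepsilon$ for a block diagonal $X_\varepsilon\in\mathcal F$. For small $\varepsilon$, (7) gives $G_\varepsilon\succeq0$ such that

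$$g(x)-d(a+\varepsilon x)=e^\varepsilon(x)^TG_\varepsilon e^\varepsilon(x),\qquad x\in D.$$

Integrate over $D$. Since $\int_D\hat e\hat e^T$ is positive definite, the matrices $G_\varepsilon$ stay bounded. A limit point $G\succeq0$ satisfies $g-d(a)=\hat e^TG\hat e$. This contradicts Lemma 4.2. $\square$

It remains to show that $N$ and $N^*$ give an extended dual no way around Lemma 4.3. We need a local representation result. It is related to the curvature criteria of Helton and Nie [5], but it allows singular Hessians. Let $\mathcal P$ be the space of polynomials in $x$ of degree at most eight.

**Lemma 4.4** *Let $a\in\operatorname{int}D$, and let $\mathcal G\subset\mathcal P$ be a compact set of polynomials nonnegative on $D$. Suppose that every $G\in\mathcal G$ with $G(a)=0$ has an isolated real zero and a nonzero Hessian at $a$. Then there are a neighbourhood $U\subset D$ of $a$ and a convex cone $\Sigma\subset\mathcal P$ such that $\Sigma$ is a shadow, $\mathcal G\subset\Sigma$, and all members of $\Sigma$ are nonnegative on $U$.*

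**Proof.** Translate $a$ to the origin. We may add finitely many cones and intersect the corresponding neighbourhoods. By compactness, it therefore suffices to treat the members of $\mathcal G$ near a fixed $G_0\in\mathcal G$.

We shall write these members as

$$G=\alpha_G\sigma_G+\beta_G\tau_G,\tag{8}$$

with polynomials of bounded degree. Here $\sigma_G,\tau_G$ will be sums of squares, and $\alpha_G,\beta_G$ will be continuous in $G$, with $\alpha_{G_0}(0)>0$ and $\beta_{G_0}(0)>0$.

This is sufficient. In a space of polynomials of bounded degree, enclose $\alpha_{G_0}$ and $\beta_{G_0}$ in the interiors of two small simplices. All their vertices $p_i$ are positive on a common neighbourhood $U$ of the origin. Take for $\Sigma$ the members of $\mathcal P$ of the form $\sum p_i\sigma_i$, where the $\sigma_i$ are sums of squares of a suitable bounded degree.

If $G_0(0)>0$, use $G=G\cdot1+1\cdot0$. Otherwise, after interchanging the variables if necessary, $\partial_2^2G_0(0)>0$. The implicit function theorem gives $\chi_G(x_1)$, analytic in $(G,x_1)\in\mathcal P\times R$ near $(G_0,0)$, with

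$$\partial_2G(x_1,\chi_G(x_1))=0,\qquad\chi_{G_0}(0)=0.$$

Put $\psi_G(x_1)=G(x_1,\chi_G(x_1))$. Since the zero of $G_0$ is isolated, $\psi_{G_0}=\gamma x_1^\nu+\cdots$ with $\gamma>0$ and $\nu\ge2$.

By Weierstrass preparation, $\psi_G$ is a positive analytic function times a monic polynomial $\tau_G(x_1)$ of degree $\nu$, where $\tau_{G_0}=x_1^\nu$. For $G\in\mathcal G$ near $G_0$, the polynomial $\tau_G$ is nonnegative on a fixed open interval that contains all its real roots. It is thus nonnegative on $R$, and so is a sum of squares.

By Weierstrass division, $\chi_G$ is congruent modulo $\tau_G$ to a polynomial $\rho_G(x_1)$ of degree less than $\nu$. The coefficients of $\tau_G$ and $\rho_G$ are analytic in $G$. Expanding in $x_2$ gives a polynomial $\alpha_G$ with

$$G=G(x_1,\rho_G)+\partial_2G(x_1,\rho_G)(x_2-\rho_G)+\alpha_G\,(x_2-\rho_G)^2.$$

As analytic germs, the polynomials $G(x_1,\rho_G)$ and $\partial_2G(x_1,\rho_G)$ are congruent modulo $\tau_G$ to $\psi_G$ and $0$, so both are divisible by $\tau_G$. By uniqueness in Weierstrass division, they are also divisible by $\tau_G$ as polynomials. This gives (8) with $\sigma_G=(x_2-\rho_G)^2$, with bounded degrees and continuous coefficients.

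Finally, $\alpha_{G_0}(0)=\frac12\partial_2^2G_0(0)>0$. Since $G_0(x_1,\rho_{G_0})=\psi_{G_0}+O(x_1^{2\nu})$, we also have $\beta_{G_0}(0)=\gamma>0$. $\square$

**Lemma 4.5** *For system (4), both $N^*$ and $N$ are countable unions of shadows.*

**Proof.** By Lemma 4.1(i), $\tilde X\in N^*$ exactly when there is $\mu$ with

$$\begin{pmatrix}c&\mu\\\mu&\lambda\end{pmatrix}\succeq0,\qquad f+2\mu h\ge0\ \text{ on }D.$$

The assertion for $N^*$ follows from (F3).

Let $\mathcal V$ be the space of polynomials $f_1(x_1)+f_2(x_2)+f_3(x_1+x_2)$ with $\deg f_i\le6$. It contains every $f$ occurring in (5). For an integer $j\ge1$, put

$$\mathcal G_j=\{p+h\mid p\in\mathcal V,\ p+h\ge0\text{ on }D,\ \operatorname{mean}_Dp\le j\}.$$

This set is closed and is bounded in the $L^1(D)$ norm, so it is compact.

We check the hypotheses of Lemma 4.4 at an interior zero of $G\in\mathcal G_j$. The leading forms of $\partial_1G$ and $\partial_2G$ are $8x_1^7$ and $8x_2^7$. These derivatives are therefore coprime, so $G$ has finitely many critical points and the zero is isolated. Next, the operator $\partial_1\partial_2(\partial_1-\partial_2)$ annihilates $\mathcal V$, whence

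$$\partial_1\partial_2(\partial_1-\partial_2)G=2.$$

At a local minimum with zero Hessian, all third derivatives vanish. Thus the Hessian is nonzero.

Consequently, for each $j$, the square $D$ is covered by countably many sets $U\subset D$, each with a shadow cone $\Sigma\supset\mathcal G_j$ of polynomials nonnegative on $U$. The interior is covered by Lemma 4.4. For each of the four edges, we take all members of $\mathcal P$ that are nonnegative on that edge.

Given $j$, $U$ and $\Sigma$, let $S$ consist of those $\tilde X$ for which some $\mu\in R$ satisfies

$$f+\mu h\in\Sigma,\qquad c-\mu\rho+\lambda\rho^2\ge0\quad\text{for all }\rho\ge1/j.\tag{9}$$

By (F1), $S$ and $S^*$ are shadows.

We claim that $N^*\subset S$. For $\tilde X\in N^*$, take $\mu=\max\{2\sqrt{c\lambda},\lambda/j\}$. The quadratic in (9) is then either $(\sqrt c-\sqrt\lambda\rho)^2$ or $c+\lambda\rho(\rho-1/j)$, so the second condition holds. If $\mu>0$, then $f/\mu+h\in\mathcal G_j$. If $\mu=0$, then $f$ is nonnegative on $D$ with mean zero, so $f=0$. This proves the claim. Since $N$ is closed, it follows that $S^*\subset N$.

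Now let $x\in U$, $0<s<1$ and $r=s/(1-s)\ge1/j$. Put $\rho=rh(x)\ge1/j$. For every $\tilde X\in S$, (5) and (9) give

$$\tilde A(s,x)\bullet\tilde X=(1-s)^2\big(c+rf(x)+\lambda\rho^2\big)\ge(1-s)^2(c-\mu\rho+\lambda\rho^2)\ge0.$$

Hence $\tilde A(s,x)\in S^*$. The constraints with $s=0$ or $s=1$ lie on two rays of $N$. We have thus covered $\tilde W$ by countably many shadow cones contained in $N$. The union of their finite sums is $N$. $\square$

**Theorem 4.1** *The polynomial system (4) has compact data, and $X_0=2E_{22}$ satisfies all its inequalities strictly except $-X_{11}\ge0$. For every $x\in D$, the primal value for $C=P(x)$ is $1$. However, for each extended dual there is a countable union of algebraic curves outside which the dual value for $C=P(x)$ is at most $0$. In particular, no extended dual is exact.*

**Proof.** The statements about the primal problem are in Lemma 4.1. By Lemmas 2.1 and 4.5, $\mathcal E$ is a countable union of shadows. Apply Lemma 4.3 to each of them. A semialgebraic subset of the plane with empty interior lies in an algebraic curve. $\square$

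**Remark 4.1** Problem (4) is the conic program with constraints $(X,1)\in N^*$ and $X\in K$, where $N$ is closed and semialgebraic. It has no exact dual, affine in the cost, over any finite product of $N$, $N^*$ and positive semidefinite cones. Thus exact duality for general cones, as in [11], needs additional cones even in the semialgebraic case.

## 5 Smooth System

We now return to a one-dimensional index set, as in [10].

**Theorem 5.1** *There is a system with $n=13$, $B=[0,1]$ and $C^\infty$ data whose feasible set is $\mathcal F$, and whose constraints with $t>0$ hold strictly at $X_0=2E_{22}$. Each of its extended duals has value at most $0$ for $C=P(x)$, for all $x\in D$ outside a countable union of algebraic curves, although $v(P(x))=1$.*

**Proof.** Choose a dense sequence $x^{(k)}$ in $D$. Using (4), put $\tilde A_k=\tilde A(2^{-k},x^{(k)})$ for $k\ge1$, and $\tilde A_\infty=(-E_{11},0)$. Then $\tilde A_k-\tilde A_\infty=O(2^{-k})$.

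Let $\theta:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. Define new data by $\tilde A^\circ(0)=\tilde A_\infty$ and

$$\tilde A^\circ(t)=\tilde A_k+\theta(1/t-k)(\tilde A_{k+1}-\tilde A_k),\qquad\frac1{k+1}\le t\le\frac1k.$$

On this interval, the $j$th derivative of $\tilde A^\circ-\tilde A_\infty$ is $O(k^{2j}2^{-k})$. Hence $\tilde A^\circ$ is $C^\infty$ on $[0,1]$. Strictness at $X_0$ follows from Lemma 4.1(ii).

The new cone $N$ is generated by $\tilde A_\infty$ and the $\tilde A_k$. It is therefore a countable union of polyhedral cones.

Every member of the new cone $N^*$ has $c\ge0$. If $c=0$, its constraints read

$$(1-2^{-k})f(x^{(k)})+2^{-k}h(x^{(k)})^2\lambda\ge0,\qquad k\ge1.$$

By density, these are equivalent to $f\ge0$ on $D$. Thus the feasible set is $\mathcal F$, and $N^*\cap\{c=0\}$ is a countable union of shadows by (F3).

The rest of $N^*$ is covered by the sets $N^*\cap\{\|\tilde X\|_\infty\le jc\}$, $j\ge1$. Each is polyhedral, since the bound on $\tilde X$ implies

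$$\tilde A_k\bullet\tilde X=c+(\tilde A_k-\tilde A_\infty)\bullet\tilde X\ge0$$

for all $k$ beyond a number depending only on $j$. Lemmas 2.1 and 4.3 now apply as in Theorem 4.1. $\square$

## 6 Analytic System

For analytic data in two parameters we use a different obstruction: the tangents of a generic analytic curve cannot be described algebraically by finitely many of its points. The first lemma is an analytic, first-order version of Le Gal's generic transcendence property [9]. For a function $\varphi$, write $J(r)=(r,\varphi(r),\varphi'(r))$.

**Lemma 6.1** *There is a function $\varphi$, analytic near $[0,1]$, with $\varphi>0$ and $\varphi''>0$ on $[0,1]$, such that*

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(J(r_1),\dots,J(r_k))\ge2k$$

*for all $k$ and all distinct $r_1,\dots,r_k\in[0,1]$.*

**Proof.** Work in the Banach space of real power series $\sum a_jr^j$ with $\sum|a_j|2^j<\infty$. The two positivity conditions define a nonempty open set.

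Fix $k$, a rational $\delta>0$, and an algebraic set $V\subset R^{3k}$ over $\mathbb Q$ of dimension less than $2k$. Consider the functions for which $(J(r_i))_{i\le k}\in V$ at some $\delta$-separated points of $[0,1]$. They form a closed set, by compactness.

This set has empty interior. Indeed, fix $\varphi$. By Hermite interpolation, each point of $V$ with distinct $r_i\in[0,1]$ determines a unique polynomial $p$ of degree less than $2k$ such that $\varphi+p$ has the prescribed values and derivatives. The polynomial depends smoothly on the point. Since $\dim V<2k$, these polynomials form a null set.

Baire's theorem gives a function in the open set that avoids all these countably many closed sets. Every tuple of transcendence degree less than $2k$ lies on some such $V$, so this function has the required property. $\square$

Fix such a function $\varphi$.

**Lemma 6.2** *Let $S\subset R^{2+2k}$ be semialgebraic. Let $E$ consist of the pairs $(\tau,e)$ such that*

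$$(\tau,e,r_1,\varphi(r_1),\dots,r_k,\varphi(r_k))\in S$$

*for some $r_1,\dots,r_k\in[0,1]$. Suppose that $\tau r+e\le\varphi(r)$ for all $(\tau,e)\in E$ and $r\in[0,1]$. Then $(\varphi'(r),\varphi(r)-r\varphi'(r))\in E$ for only finitely many $r\in[0,1]$.*

**Proof.** Let $F_0\subset R$ be a finitely generated field containing the coefficients that define $S$. For finite sets $\Xi$ with $\{0,1\}\subset\Xi\subset[0,1]$, the integer

$$\operatorname{trdeg}_{F_0}F_0(J(\Xi))-2|\Xi|$$

is at least $-\operatorname{trdeg}_{\mathbb Q}F_0$, by Lemma 6.1. As in the predimension arguments of model theory, choose $\Xi$ to minimize it, and put $F=F_0(J(\Xi))$. Then

$$\operatorname{trdeg}_FF(J(\Xi'))\ge2|\Xi'|\quad\text{for every finite }\Xi'\subset[0,1]\setminus\Xi.\tag{10}$$

Suppose that the tangent pair at some $r_0\notin\Xi$ belongs to $E$. Let $r_1,\dots,r_l$ be the distinct points outside $\Xi\cup\{r_0\}$ among the witnesses of this membership. In the description of $S$, substitute constants for the witnesses in $\Xi$ and their $\varphi$-values. Use one pair of variables $(\rho_i,w_i)$ for all witnesses equal to $r_i$, and put $e=w_0-\tau\rho_0$.

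This gives a semialgebraic set $S'$ over $F$, in the variables $(\tau,\rho_0,w_0,\dots,\rho_l,w_l)$, which contains

$$\eta=(\varphi'(r_0),r_0,\varphi(r_0),\dots,r_l,\varphi(r_l)).$$

At any point of $S'$ with $\rho_i\in(0,1)$ and $w_i=\varphi(\rho_i)$ for all $i$, the hypothesis shows that $\rho_0$ minimizes $\varphi(r)-\tau r$. At such a point,

$$\tau=\varphi'(\rho_0).\tag{11}$$

Let $V$ be the real zero set of all polynomials over $F$ that vanish at $\eta$. Near its generic point $\eta$, the set $V$ is a manifold of dimension $\nu=\operatorname{trdeg}_FF(\eta)$. Its tangent vectors at $\eta$ are the vectors $\partial\eta$, where $\partial:F(\eta)\to R$ is an $F$-derivation. Each polynomial defining $S'$ either vanishes on $V$ or is nonzero at $\eta$. Hence $V\subset S'$ near $\eta$.

We claim that the forms $dw_i-\varphi'(r_i)d\rho_i$, $0\le i\le l$, are independent on this tangent space. Otherwise, take a relation with nonzero coefficients $\kappa_i$, $i\in I$. Put

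$$F'=F(r_i,\varphi(r_i):i\in I),\qquad\nu'=\operatorname{trdeg}_FF'.$$

Every $F$-derivation of $F'$ into $R$ extends to $F(\eta)$. So the vector $(-\kappa_i\varphi'(r_i),\kappa_i)_{i\in I}$ annihilates a $\nu'$-dimensional subspace defined over $F'$. It therefore lies in a subspace of dimension $2|I|-\nu'$ with a basis over $F'$. The numbers $-\varphi'(r_i)$ are ratios of its coordinates, so their transcendence degree over $F'$ is at most $2|I|-\nu'-1$. This contradicts (10) and proves the claim.

The functions $w_i-\varphi(\rho_i)$, together with $\nu-l-1$ of the coordinates, thus form a chart of $V$ at $\eta$. Choose $\eta'\in V$ close to $\eta$ at which the former vanish and the latter are rational. Fixing these rational coordinates, and intersecting $V$ with a small rational box, gives a semialgebraic set over $F$ of dimension $l+1$ that contains $\eta'$. Hence $\operatorname{trdeg}_FF(\eta')\le l+1$.

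Let $\rho_0,\dots,\rho_l$ now denote the corresponding coordinates of $\eta'$. They are distinct and lie in $(0,1)\setminus\Xi$. By (11), $F(\eta')$ contains $\varphi'(\rho_0)$. Adjoining the other $l$ derivatives gives

$$\operatorname{trdeg}_FF(J(\rho_0),\dots,J(\rho_l))\le2l+1,$$

contrary to (10). Thus only points of $\Xi$ can have their tangent pair in $E$. $\square$

**Theorem 6.1** *Put $C_r=\operatorname{diag}(-\varphi'(r),\,1,\,r\varphi'(r)-\varphi(r))$, and consider the analytic system*

$$A(s,r)=sC_r+s^2(C_0+C_{1/2}+C_1),\qquad b(s,r)=0,\qquad(s,r)\in[0,1]^2.$$

*Then $v(C_r)=0$ for all $r\in[0,1]$, but each extended dual is inconsistent at $C_r$ for all but countably many $r$.*

**Proof.** If $X$ has diagonal $(\alpha,\beta,\gamma)$, then

$$\frac d{dr}\,C_r\bullet X=\varphi''(r)(\gamma r-\alpha).\tag{12}$$

For a nonzero diagonal, $C_r\bullet X$ therefore has at most two zeros in $[0,1]$. So $C_0,C_{1/2},C_1$ are linearly independent. Their sum lies in the interior of $G=\operatorname{cone}\{C_r\mid r\in[0,1]\}$, taken in the space of diagonal matrices.

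For $s>0$ we have $A(s,r)\in\operatorname{int}G$, and $A(s,r)/s\to C_r$ as $s\downarrow0$. By convexity,

$$N=(\operatorname{int}G\cup\{0\})\times\{0\}.$$

This is a countable union of polyhedra.

It also follows that $(X,\xi)\in N^*$ exactly when $C_r\bullet X\ge0$ for all $r$. By (12), this means that $C_0\bullet X\ge0$, $C_1\bullet X\ge0$ and, if $0<\alpha<\gamma$,

$$\alpha=\gamma r,\quad\beta\ge\gamma\varphi(r)\qquad\text{for some }r\in[0,1].\tag{13}$$

In particular, $v(C_r)=0$. Since $\varphi$ is positive and convex, each matrix $X^{(r)}=\operatorname{diag}(r,\varphi(r),1)$ is feasible.

Given an extended dual, let $E$ be the set of $(\tau,e)$ for which it is consistent at $C=\operatorname{diag}(-\tau,1,-e)$. Such a cost has $v(C)>-\infty$. The primal feasible set is a cone, so $C\bullet X^{(r)}\ge0$, that is, $\tau r+e\le\varphi(r)$ on $[0,1]$.

Confine each $Y_i$ in (3) to one of the polyhedra that make up $N$, and describe each $\tilde X_i\in N^*$ as in (13). By the Tarski–Seidenberg theorem, $E$ is then a countable union of sets of the kind in Lemma 6.2. Each contains only finitely many tangent pairs, and these pairs correspond to the costs $C_r$. $\square$

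We can now collect the results announced in the introduction.

**Corollary 6.1** *Let $m\ge1$. Consider the assertion that every consistent system on $B=[0,1]^m$, of any order $n$ and with data in a given class, has an exact extended dual in the sense of Definition 2.1. For polynomial data it holds if and only if $m\le2$. For data analytic near $B$ it holds if and only if $m=1$. For $C^\infty$ data it fails for every $m$.*

**Proof.** A polynomial image of $[0,1]^m$ is semialgebraic of dimension at most $m$, so Theorem 3.1 gives the positive statements. Theorems 4.1, 6.1 and 5.1 give counterexamples for $m=3$, $2$ and $1$, respectively, after an affine change of index in the first case. For larger $m$, let the data be independent of the additional coordinates. $\square$
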